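# MEAN EXIT TIMES AS ASYMPTOTICALLY OPTIMAL NONNEGATIVE KERNELS FOR THE EXCESS DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which kernel should be used to estimate the excess distribution function $H_u(x)=P(X-u\le x\mid X>u)$ at a fixed threshold $u$. The risk is a weighted mean squared error over a bounded range of $x$. We assume that the density is twice continuously differentiable and positive at $u$, and that the leading bias does not degenerate. Among symmetric nonnegative kernels with shrinking support, an asymptotically optimal one is then the mean exit time of a symmetric Lévy process from an interval. The jump measure of the process is the weight multiplied by an explicit factor. A single $x$ gives a step kernel, which passes from the uniform to the Epanechnikov kernel through multimodal shapes. The integrated relative error gives the semicircle kernel. When $x\to0$, the step kernels also attain the minimax error radius among all estimators, with the exact constant, over a class with bounded hazard rate and second order smoothness in the threshold.

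## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a distribution function $F$ with density $f$, and put $S=1-F$. The excess distribution function over a fixed threshold $u$ is

$$H(x)=H_u(x)=\frac{F(u+x)-F(u)}{S(u)}\qquad(x>0).$$

A kernel $k$ and a bandwidth $h$ act only through the measure $\mu(dt)=h^{-1}k(t/h)dt$. We therefore work with the set $\mathcal M(\delta)$ of all symmetric probability measures on $[-\delta,\delta]$. With $F_n$ the empirical distribution function, define

$$\widehat F(y)=\int F_n(y-t)\,\mu(dt),\qquad \widehat H_\mu(x)=\frac{\widehat F(u+x)-\widehat F(u)}{\max\{1-\widehat F(u),\,1/n\}}.$$

This is the estimator of Shimokihara and Maesono (2018), apart from the floor $1/n$. The floor prevents division by zero and is active with exponentially small probability. The unit mass at $0$ gives the empirical estimator.

Put $\sigma^2=\sigma^2(\mu)=\int t^2\mu(dt)$ and

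$$V(x)=\frac{H(x)\{1-H(x)\}}{S(u)},\qquad B(x)=\frac{f'(u+x)-\{1-H(x)\}f'(u)}{2S(u)}.$$

For fixed $x$, Shimokihara and Maesono obtained the asymptotic mean squared error $V/n+B^2\sigma^4$, and they ran simulations with the Epanechnikov kernel. Moriyama (2024a, b) compared kernel estimators of this and related tail quantities with generalized Pareto fits. These works take the kernel as given. The expression $V/n+B^2\sigma^4$ cannot select one, since it is smallest when there is no smoothing.

The classical answers point in different directions. The uniform kernel is optimal for a distribution function (Swanepoel (1988), Jones (1990)). The parabola is optimal for a density (Hodges and Lehmann (1956), Epanechnikov (1969)). The function $H$ behaves like the former for fixed $x$ and like the latter as $x\to0$. We show that both answers belong to one family.

The first step is an expansion that is uniform in $x$. Fix $x_0>0$ and assume

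**(A)** $f$ is twice continuously differentiable near $[u,u+x_0]$, $f(u)>0$ and $S(u+x_0)>0$.

For independent $Z,Z'$ with law $\mu$, put

$$D_\mu(x)=E\min(|Z-Z'|,x),\qquad Q_\mu(x)=x-D_\mu(x),$$

and let

$$A(x)=\frac{f(u+x)+\{1-H(x)\}^2f(u)}{2S^2(u)}.$$

**Theorem 1.1.** *Assume* (A) *and let $\delta_n\to0$. Uniformly in $0<x\le x_0$ and $\mu\in\mathcal M(\delta_n)$,*

$$E\{\widehat H_\mu(x)-H(x)\}^2=\frac{V-AD_\mu}{n}+B^2\sigma^4+O\!\left(\frac{\delta_n\min(D_\mu,Q_\mu)}{n}+\frac{Q_\mu}{n^2}\right)+o(x^2\sigma^4).$$

PROOF. This and the other proofs are given in Section 3.

For fixed $x$, the term $-AD_\mu/n$ corresponds to the variance reduction found by Azzalini (1981) for $\widehat F$. For $x$ of the order of the bandwidth, it is of the same order as $V/n$.

Integrating the expansion over $x$ leads to an extremal problem. Let $b>0$, and let $\Pi\neq0$ be a measure on $(0,\infty)$ with $\int\min(1,x^2)\Pi(dx)<\infty$. Writing $I(\cdot)$ for the indicator, define

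$$J(\mu)=\int\{xI(x\le1)-D_\mu(x)\}\,\Pi(dx)+b\,\sigma^4(\mu)\in(-\infty,\infty].$$

Let $Y$ be the symmetric Lévy process with generator

$$\mathcal L\phi(s)=\int\{\phi(s+x)+\phi(s-x)-2\phi(s)\}\,\Pi(dx).$$

Put $T=\inf\{t\ge0:|Y_t|\ge h\}$ and $\tau_h(s)=E_sT$, where the subscript denotes the starting point. Let $\mu_h$ be the probability measure with density proportional to $\tau_h$.

**Theorem 1.2.** *The equation*

$$2b\int s^2\tau_h(s)\,ds=1\tag{1}$$

*has a unique root $h>0$. For this $h$, $\mu_h$ is the unique minimizer of $J$ among probability measures with finite second moment, and*

$$J(\mu)-J(\mu_h)\ge\iint\{(\mu-\mu_h)(t,t+x]\}^2dt\,\Pi(dx)+b\{\sigma^2(\mu)-\sigma^2(\mu_h)\}^2.\tag{2}$$

The first term of $J$ is an interaction energy, and for power law $\Pi$ the minimizers are known in potential theory. The logarithmic energy gives the semicircle law (Saff and Totik (1997)). The Riesz profiles were obtained by Biler, Imbert and Karch (2011) from the exit time formula of Getoor (1961). Kimura and van Meurs (2020) study the regularity of minimizers for perturbed Riesz potentials. As in Frank (2022), we verify the Euler–Lagrange relations for a candidate and then use convexity. Theorem 1.2 identifies the minimizer for every $\Pi$.

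Now let $\nu_n$ be a weight measure on $(0,x_0]$, possibly depending on $n$, and put

$$R(\mu)=\int E\{\widehat H_\mu(x)-H(x)\}^2\,\nu_n(dx).$$

We assume

**(B)** $0<\int x^2d\nu_n<\infty$, and $\int B^2d\nu_n\ge c\int x^2d\nu_n$ with $c>0$ independent of $n$.

For a fixed weight, the second part only requires $\int B^2d\nu>0$. It excludes an exactly exponential tail, for which $B\equiv0$.

**Theorem 1.3.** *Assume* (A) *and* (B). *Let $h_n$ and $\mu_n^*=\mu_{h_n}$ be given by Theorem 1.2 with*

$$\Pi(dx)=A(x)\,\nu_n(dx),\qquad b=n\int B^2d\nu_n.$$

*Then $cn^{-1/3}\le h_n\le Cn^{-1/5}$ for large $n$, with constants $c,C>0$. If $h_n\le\delta_n\to0$, then uniformly in $\mu\in\mathcal M(\delta_n)$,*

$$n\{R(\mu)-R(\mu_n^*)\}=\{1+o(1)\}\{J(\mu)-J(\mu_n^*)\}+o(bh_n^4),\tag{3}$$

*where both sides may be infinite. In particular,*

$$R(\mu_n^*)=\inf_{\mu\in\mathcal M(\delta_n)}R(\mu)+o\!\left(h_n^4\int B^2d\nu_n\right).$$

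The last remainder is of smaller order than the integrated squared bias. By (2), it is also of smaller order than the cost of multiplying $h_n$ by any fixed factor other than $1$. As usual, the optimal choice involves unknown features of $F$. We do not study their estimation.

If $\Pi$ is concentrated at one point $x$, then $Y$ is a simple random walk with steps $\pm x$. Its mean number of steps before exit is the expected duration of the gambler's ruin game. Hence $\tau_h(s)$ is proportional to $g_{h/x}(s/x)$, where

$$g_L(s)=\lceil L+s\rceil\,\lceil L-s\rceil\,I(|s|<L).$$

We call $g_L$ a *step kernel*. The last theorem compares step kernels with arbitrary estimators, including those based on signed kernels.

Fix positive constants $\lambda_0,B_0,t_0,z$ and $0<S_0\le e^{-\lambda_0t_0}$, and let $x=x_n$. Let $\mathcal F_n$ consist of the absolutely continuous $F$ such that $f\le\lambda_0S$, $S(u)\ge S_0$ and, for some real $b_F$,

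$$\left|\frac{S(u+t)}{S(u)}\{H_{u+t}(x)-H_u(x)\}-b_Ft\right|\le B_0xt^2\qquad(|t|\le t_0).\tag{4}$$

Under (A), the coefficient of $t^2$ inside the absolute value is $B(x)$. Thus (4) is a finite difference version of $|B(x)|\le B_0x$. For an estimator $U$, we use the criterion of Huber (1968),

$$e(U,r)=\sup_{F\in\mathcal F_n}\max\big\{P_F(U>H(x)+r),\ P_F(U<H(x)-r)\big\}.$$

Put $p_L(s)=\int(1-|s-t|)_+g_L(t)dt$ and $q(L)=\int p_Lg_L$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.4.** *Let $x=x_n\to0$ at any rate. Define $L$ and $r_n$ by*

$$q(L)=\frac{z^2\lambda_0}{S_0B_0^2\,nx^5},\qquad r_n=B_0x^3p_L(0),$$

*and let $\mu$ have density proportional to $g_L(t/x)$. Then for every $0<\varepsilon<1$,*

$$\limsup_{n\to\infty}e\big(\widehat H_\mu(x),(1+\varepsilon)r_n\big)<\Phi(-z)<\liminf_{n\to\infty}\ \inf_U e\big(U,(1-\varepsilon)r_n\big),$$

*where the infimum is over all estimators.*

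So $r_n$ is asymptotically the smallest error radius attainable at level $\Phi(-z)$ on each side, and a step kernel attains it. Classes like (4) were used by Sacks and Ylvisaker (1981) for a density at a point, where they lead to the Epanechnikov kernel. The method of matching a linear estimator with a least favorable pair comes from Donoho (1994); see also Armstrong and Kolesár (2018).

## 2. Examples

If $\nu_n=\nu$ is fixed and finite, the process leaves a short interval at its first jump with probability close to one. The optimal kernel is then nearly uniform. New shapes appear when the weight emphasizes values of $x$ comparable with the bandwidth.

**Corollary 2.1.** *Assume* (A). *Let $\nu_n$ be the unit mass at $x=x_n\in(0,x_0]$, with $|B(x_n)|\ge cx_n$ for some $c>0$.*

(1) *The measure $\mu_n^*$ has density proportional to $g_L(t/x)$, where*

$$\int s^2g_L(s)\,ds=\frac{A(x)}{nB^2(x)x^3}.$$

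(2) *If $n^{1/5}x_n$ has a finite positive limit, then $L\to L_0\in(0,\infty)$. In this case, let $\mu_n\in\mathcal M(\delta_n)$ with $\delta_n\to0$. Then $R(\mu_n)/R(\mu_n^*)\to1$ only if the law of $Z/x_n$ under $\mu_n$ converges weakly to the law with density proportional to $g_{L_0}$.*

For $L\le1/2$, that is, for $nB^2x^3\ge12A$, the step kernel is exactly uniform. As $L\to\infty$, we have $g_L(Lt)/L^2\to(1-t^2)_+$. When $2L>1$ is not an integer, $g_L$ has $\lceil2L\rceil$ separate peaks. For example, $g_{3/4}$ takes the values $2,1,2$ on the three thirds of its support. In the situation of part (2), the Epanechnikov kernel is inefficient at first order for every bandwidth sequence tending to zero.

To see the size of these effects, let $x\to0$ with $nB^2x^3/A\to96/53$, so that $L_0=3/4$. By Theorem 1.1, the mean squared error divided by that of the empirical estimator is asymptotically $Q_\mu(x)/x+(96/53)(\sigma/x)^4$. Minimizing this expression numerically over $h$ gives the following values.

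| Kernel | $h/x$ | Limiting ratio |
|---|---|---|
| Step | 0.75 | 0.575 |
| Uniform | 0.82 | 0.577 |
| Epanechnikov | 1.06 | 0.582 |

Here smoothing gives a large first order gain. The differences between well tuned kernels are small, as they are in density estimation.

The next example uses one kernel for all $x$.

**Corollary 2.2.** *Assume* (A). *Let $0<\alpha<2$ and $\nu(dx)=H(x)^{-1-\alpha}dH(x)$ on $(0,x_0]$, and suppose that $\beta=\int B^2d\nu>0$. Put $\kappa=\{f(u)/S(u)\}^{1-\alpha}/S(u)$. Let $\mu_n$ correspond to the kernel proportional to $(1-t^2)_+^{\alpha/2}$ and the bandwidth*

$$h_n=\left\{\frac{\pi\kappa}{2n\beta\sin(\pi\alpha/2)\int_{-1}^1t^2(1-t^2)^{\alpha/2}dt}\right\}^{1/(3+\alpha)}.$$

*If $h_n\le\delta_n\to0$, then $R(\mu_n)=\inf_{\mathcal M(\delta_n)}R+o(h_n^4)$.*

*For $\alpha=1$, the risk is the integrated relative error $E\int_0^{x_0}(\widehat H_\mu/H-1)^2dH$. The kernel is then the semicircle, and*

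$$h_n=\left\{\frac4{nS(u)\beta}\right\}^{1/4},\qquad R(\mu_n)=\frac{\log n+O(1)}{4nS(u)},$$

*whereas the empirical estimator has infinite risk.*

## 3. Appendix

Below, $c$ and $C$ are positive constants that do not depend on $n$, $x$ or $\mu$. The symbol $\asymp$ means that a ratio lies between two such constants. Put

$$\Psi(h)=\int\min(1,x^2/h^2)\,\Pi(dx),\qquad M_j=M_j(h)=\int s^j\tau_h(s)\,ds.$$

In the first lemma, part (1) is a form of the estimate of Pruitt (1981), and part (3) rests on Hunt's switching identity (Bertoin (1996), Chapter II). We include short proofs.

**Lemma 3.1.**

(1) *With absolute constants, $c(1-|s|/h)\le\Psi(h)\tau_h(s)\le C$ for $|s|<h$. Hence $M_0\asymp h/\Psi(h)$ and $M_2\asymp h^3/\Psi(h)$.*

(2) *$M_2$ is a continuous increasing bijection of $(0,\infty)$.*

(3) *There is a finite measure $\rho$ on $\{|y|\ge h\}$ such that, for $\phi\in C_c^\infty(\mathbb R)$,*

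$$\int\tau_h\,\mathcal L\phi\,ds=\int\phi\,d\rho-\int_{-h}^h\phi\,ds.$$

PROOF. (1) Take $\phi(y)=1-\sin(y/h)/(y/h)=\int_0^1\{1-\cos(\omega y/h)\}d\omega$. Then

$$\mathcal L\phi(y)=2\int\!\!\int_0^1\cos(\omega y/h)\{1-\cos(\omega x/h)\}\,d\omega\,\Pi(dx).$$

For $|y|<h$, the first cosine lies in $[\cos1,1]$. Since $\phi(x)\asymp\min(1,x^2/h^2)$, we get $\mathcal L\phi(y)\asymp\Psi(h)$. Apply Dynkin's formula at $\min(T,t)$ and let $t\to\infty$. This gives $E_sT<\infty$ and

$$\Psi(h)\tau_h(s)\asymp E_s\phi(Y_T)-\phi(s).$$

The right side is at most $2$ and at least $\phi(h)-\phi(s)\ge c(1-|s|/h)$.

(2) Start $Y$ at $0$, and let $\underline Y_t,\overline Y_t$ be its infimum and supremum on $[0,t]$. For locally bounded Borel $\varphi$, Fubini's theorem gives

$$\int\varphi\tau_h\,ds=\int_0^\infty E_0\int\varphi(s)\,I(-h-\underline Y_t<s<h-\overline Y_t)\,ds\,dt.\tag{5}$$

With $\varphi(s)=s^2$, this is strictly increasing in $h$, and it is continuous by dominated convergence. The limits at $0$ and $\infty$ follow from part (1), because $\Psi$ is positive and nonincreasing.

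(3) By time reversal and symmetry, $(\underline Y_t-Y_t,\overline Y_t-Y_t)$ has the same law as $(\underline Y_t,\overline Y_t)$. The substitution $y=s+Y_t$ therefore shows that (5) is unchanged when $\varphi(s)$ is replaced by $\varphi(s+Y_t)$ on the right. That is,

$$\int\varphi\tau_h\,ds=\int_{-h}^hE_s\int_0^T\varphi(Y_t)\,dt\,ds.$$

Take $\varphi=\mathcal L\phi$, apply Dynkin's formula, and put $\rho=\int_{-h}^hP_s(Y_T\in\cdot)\,ds$. ∎

**Lemma 3.2.** *Let*

$$\psi_x(s)=\int(x-|s-t|)_+\tau_h(t)\,dt,\qquad \psi(s)=\int\{\psi_x(s)-\psi_x(0)\}\,\Pi(dx).$$

*Then $\psi(s)\ge-s^2/2$ for all $s$, with equality for $|s|\le h$.*

PROOF. We have

$$|\psi_x(s)-\psi_x(0)|\le\min(x^2\sup\tau_h,\ |s|M_0).\tag{6}$$

Hence $\psi$ is finite, continuous and even. For $\phi\in C_c^\infty$,

$$\int\psi_x\phi''\,ds=\int\tau_h(t)\{\phi(t+x)+\phi(t-x)-2\phi(t)\}\,dt.$$

Integrate against $\Pi$ and use Lemma 3.1(3). It follows that $W(s)=\psi(s)+s^2/2$ has distributional second derivative $\rho+I(|s|\ge h)\,ds$. So $W$ is convex on $\mathbb R$ and affine on $[-h,h]$. Since $W$ is even and $W(0)=0$, the assertion follows. ∎

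**Proof of Theorem 1.1.** Write $\delta=\delta_n$, $H=H(x)$, $D=D_\mu(x)$, $Q=Q_\mu(x)$ and $d=|Z-Z'|$. Let $X\sim F$ be independent of $Z,Z'$. Put

$$a(y)=P(u<y+Z\le u+x),\qquad w(y)=P(y+Z>u),$$

and let $m=Ew(X)$ and $\theta=Ea(X)/m$. With bars denoting sample means, $\widehat H_\mu=\bar a/\max(\bar w,1/n)$.

We shall use

$$x^2\le(x+2\delta)Q,\qquad x\sigma^2\le C\delta D.\tag{7}$$

The first is the Cauchy–Schwarz inequality: $\int a=x$, $\int a^2=Q$, and $a$ vanishes outside $[u-\delta,u+x+\delta]$. The second follows from $Ed^2=2\sigma^2$ and $xd^2\le2\delta\max(x,2\delta)\min(d,x)$.

*The bias.* Put

$$G(t)=(1-H)S(u+t)-S(u+x+t)=S(u+t)\{H_{u+t}(x)-H\}.$$

Then $m(\theta-H)=EG(-Z)$, $G(0)=0$ and $G''(0)=2S(u)B$. Moreover,

$$G''(t)=\int_0^xf''(u+t+s)\,ds+Hf'(u+t).$$

Since $H=O(x)$, we obtain $B=O(x)$ and $G''(t)-G''(0)=o(x)$, uniformly for $|t|\le\delta$. Using $EZ=0$, we get

$$m=S(u)+O(\sigma^2),\qquad\theta-H=B\sigma^2+o(x\sigma^2),\qquad\theta=O(x).\tag{8}$$

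*The variance.* Put $\xi=a(X)-\theta w(X)$ and $v=E\xi^2$. Then $E\xi=0$ and $\xi=E\{\eta(X+Z)\mid X\}$, where $\eta(y)=(1-\theta)I(y>u)-I(y>u+x)$. Therefore

$$v=m\theta(1-\theta)-\tfrac12E\{\eta(X+Z)-\eta(X+Z')\}^2.$$

Given $Z,Z'$, the difference in braces is $\pm\{(1-\theta)I(X\in K)-I(X\in K+x)\}$ for an interval $K\subset[u-\delta,u+\delta]$ of length $d$. Its square is $(1-\theta)^2$ on $K\setminus(K+x)$ and $1$ on $(K+x)\setminus K$. Both sets have length $\min(d,x)$. The intersection contributes at most $C\theta^2(d-x)_+\le C\delta\min(d,x)$. By (7) and (8),

$$v/m^2=V-AD+O(\delta D).$$

The error here is also $O(\delta Q)$. If $x>\delta$, this holds because (7) gives $D\le x\le3Q$. If $x\le\delta$, then $x^2\le3\delta Q$, and so

$$v=Ea^2(X)+O(x^2)=f(u)Q+O(\delta Q).$$

In that case $V-AD=f(u)Q/S^2(u)+O(\delta Q)$ as well, because $V-Ax=O(x^2)$ and $A=f(u)/S^2(u)+O(x)$. In all cases, therefore,

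$$v/m^2=V-AD+O(\delta\min(D,Q)).\tag{9}$$

We also have $v\le2Ea^2(X)+2\theta^2\le CQ$.

*The ratio.* Put $\Delta=\bar w-m$ and define $r$ by

$$\widehat H_\mu-\theta=\bar\xi/m-\bar\xi\Delta/m^2+r.$$

On $\Omega=\{\bar w\ge m/2\}$ we have $|r|\le C|\bar\xi|\Delta^2$ for large $n$. On $\Omega^c$ we have $|r|\le C(n\bar a+\theta)$. For each $i$, the event $\Omega^c$ implies $\sum_{j\ne i}w(X_j)<nm/2$. The latter event is independent of $X_i$ and has probability at most $Ce^{-cn}$, by Hoeffding's inequality.

When a product of centered sample means is expanded, only terms in which no index occurs exactly once have nonzero expectation. Since $|w-m|\le1$ and $E|\xi_i\xi_j|\le v$, this gives

$$|E\bar\xi^2\Delta|\le v/n^2,\qquad E\bar\xi^2\Delta^2\le Cv/n^2,\qquad E\bar\xi^2\Delta^4\le Cv/n^3.$$

Hence $Er^2=O(Q/n^3)$, and the Cauchy–Schwarz inequality yields

$$E(\widehat H_\mu-\theta)^2=\frac v{nm^2}+O(Q/n^2).\tag{10}$$

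Next, $|E\bar\xi\Delta|\le E|\xi|/n=O(x/n)$. From $|\bar\xi|\le\bar a+\theta$, $E(\Delta^2\mid X_i)\le C/n$ and the bound on $\Omega^c$, we get $E|r|=O(x/n)$. By (7) and (8), the cross term satisfies

$$2(\theta-H)E(\widehat H_\mu-\theta)=O(x^2\sigma^2/n)=O(\delta\min(D,Q)/n).$$

Together with (8)–(10), this proves the theorem. ∎

**Proof of Theorem 1.2.** Lemma 3.1(2) gives the unique root of (1). Note that

$$Q_\mu(x)=\iint(x-|s-t|)_+\,\mu(ds)\mu(dt)=\int\mu(t,t+x]^2\,dt.$$

The density of $\mu_h$ is at most $C/h$, so

$$Q_{\mu_h}(x)\le Cx^2/h.\tag{11}$$

Since also $D_{\mu_h}\le2h$, the value $J(\mu_h)$ is finite. Expanding the square gives

$$Q_\mu(x)-Q_{\mu_h}(x)=\int\{(\mu-\mu_h)(t,t+x]\}^2dt+\frac2{M_0}\int\{\psi_x-\psi_x(0)\}\,d(\mu-\mu_h).$$

Integrate against $\Pi$, using (6) to justify Fubini's theorem. Put $\sigma_h^2=\sigma^2(\mu_h)=M_2/M_0$. By Lemma 3.2, the last term becomes

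$$\frac2{M_0}\int\psi\,d(\mu-\mu_h)\ge-\frac{\sigma^2-\sigma_h^2}{M_0}.$$

Equation (1) says that $2b\sigma_h^2=1/M_0$. Hence

$$b(\sigma^4-\sigma_h^4)=\frac{\sigma^2-\sigma_h^2}{M_0}+b(\sigma^2-\sigma_h^2)^2.$$

Adding these relations gives (2).

If $J(\mu)=J(\mu_h)$, then (2) shows that the difference of the two distribution functions has some period $x>0$. This difference vanishes at infinity, so $\mu=\mu_h$. ∎

**Proof of Theorem 1.3.** Write $h=h_n$, $\mu^*=\mu_n^*$, $\gamma=bh^4$ and $\ell=\int x^2d\nu_n$. By (A), the function $A$ is bounded away from $0$ and $\infty$. By (B) and $B=O(x)$, we have $b\asymp n\ell$. Equation (1) and Lemma 3.1(1) give

$$bh^3\asymp\Psi(h),\qquad\gamma\asymp h\Psi(h).$$

Since $\Psi(h)\le C\ell/h^2$, we get $h^5\le C/n$. Then $\Psi(h)\ge c\ell$ for large $n$, which gives $h^3\ge c/n$.

Define

$$J_1(\mu)=\int_{x\le h}Q_\mu\,d\Pi,\qquad J_2(\mu)=\int_{x>h}D_\mu\,d\Pi,$$

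$$J^\circ=J_1-J_2+b\sigma^4,\qquad N=J_1+b\sigma^4+\gamma.$$

The difference between $J$ and $J^\circ$ is a finite constant that does not depend on $\mu$. Since $D_\mu\le\sqrt2\sigma$ and $b\sigma^4=\gamma(\sigma/h)^4$,

$$J_2(\mu)\le\sqrt2\,\sigma\Psi(h)\le C\gamma\sigma/h\le\tfrac12b\sigma^4+C\gamma.\tag{12}$$

By (11), $J^\circ(\mu^*)\le N(\mu^*)\le C\gamma$. Consequently

$$N(\mu)\le2J^\circ(\mu)+C\gamma\le2\{J(\mu)-J(\mu^*)\}+C\gamma.\tag{13}$$

If $J_1(\mu)=\infty$, then Theorem 1.1 gives $R(\mu)=\infty$, and both sides of (3) are infinite. Otherwise, multiply the expansion of Theorem 1.1 by $n$ and integrate against $\nu_n$. The remainders are bounded by

$$C\delta_n(J_1+J_2)+\frac Cn\{J_1+\Psi(h)\}+o(n\ell\sigma^4).$$

This is $o(N)$, by (12) and because $\Psi(h)/n\asymp\gamma/(nh)$ with $nh\to\infty$. Thus, uniformly in $\mu$,

$$nR(\mu)=\int\{V-AxI(x\le h)\}\,d\nu_n+J^\circ(\mu)+o(N(\mu)).\tag{14}$$

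The integral is finite because $V-Ax=O(x^2)$. Subtract (14) for $\mu^*$ and apply (13) to obtain (3). The last assertion follows because $J(\mu)\ge J(\mu^*)$. ∎

**Proof of Corollary 2.1.** (1) A simple random walk needs on average $ij$ steps to reach $-i$ or $j$. Here jumps occur at rate $2A(x)$, so $\tau_h(s)=g_{h/x}(s/x)/\{2A(x)\}$. Substitute this in equation (1).

(2) Now $A(x)$ and $B(x)/x$ have nonzero limits, so $L$ converges by Lemma 3.1(2). Both $nR(\mu_n^*)$ and $bh_n^4$ are of order $x$. We may enlarge $\delta_n$ so that $\delta_n\ge h_n$. If the ratio of risks tends to $1$, then (3) gives $J(\mu_n)-J(\mu_n^*)=o(x)$.

Let a tilde denote the law of $Z/x$. By (2), the $\tilde\mu_n$ have bounded second moments and

$$\int\{(\tilde\mu_n-\tilde\mu_n^*)(t,t+1]\}^2dt\to0.$$

Fatou's lemma and the periodicity argument in the proof of Theorem 1.2 show that every weak limit point of $\tilde\mu_n$ equals $\lim\tilde\mu_n^*$. ∎

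**Proof of Corollary 2.2.** Let $\Pi_0(dx)=\kappa x^{-1-\alpha}dx$ on $(0,\infty)$. The corresponding process has characteristic exponent

$$\frac{\pi\kappa}{\Gamma(1+\alpha)\sin(\pi\alpha/2)}\,|\omega|^\alpha.$$

Getoor (1961) proved that, for the exponent $|\omega|^\alpha$, the mean exit time from $(-h,h)$ is $(h^2-s^2)_+^{\alpha/2}/\Gamma(1+\alpha)$. For $\Pi_0$ we therefore have

$$\tau_h(s)=\frac{\sin(\pi\alpha/2)}{\pi\kappa}(h^2-s^2)_+^{\alpha/2}.$$

So $h=h_n$ and $\mu_n$ are the solution given by Theorem 1.2 for $\Pi_0$ and $b=n\beta$.

Define $\Psi,J,J_1,J_2,J^\circ,N$ using $\Pi_0$. Then (12) and (13) remain valid, with $\gamma\asymp h^{1-\alpha}$. Under (A), we have $|A\nu-\Pi_0|\le C\min(x,1)\Pi_0$ as measures. Replacing $\Pi_0$ by $A\nu$ thus changes $J^\circ$ by at most

$$ChJ_1+C\sigma\int_{x>h}\min(x,1)\,d\Pi_0=ChJ_1+o(\gamma\sigma/h)=o(N).$$

Since $\nu\le C\Pi_0$, the remainders from Theorem 1.1 are bounded as before. Hence (14) and (3) hold with these definitions, and the optimality follows.

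For $\alpha=1$, we have $\int_{-1}^1t^2(1-t^2)^{1/2}dt=\pi/8$ and $\gamma\asymp1$. The integral in (14) equals

$$\int_h^{x_0}\frac{1-H}{S(u)H}\,dH+O(1)=\frac{\log n}{4S(u)}+O(1).$$

For the empirical estimator, $Q_\mu(x)=x$. Hence $J_1=\infty$ and $R=\infty$. ∎

**Proof of Theorem 1.4.** Put $h=Lx$, $m_j=\int s^jg_L(s)ds$ and $\varphi(s)=\int_{s-1}^sg_L(t)dt$. Then $p_L(s)=\int_s^{s+1}\varphi$ and $q=\int\varphi^2$. In particular, $q$ increases continuously and strictly from $0$ to $\infty$, so $L$ is well defined.

Apply Lemma 3.2 to the unit mass at $1$, for which $\tau_L=g_L/2$. It gives $p_L(s)\ge p_L(0)-s^2$, with equality on $[-L,L]$. On $[L,\infty)$, the function $p_L$ is convex and eventually zero, hence nonincreasing. Therefore

$$0\le p_L(0)-p_L(s)\le\min\{s^2,p_L(0)\},\qquad q=p_L(0)m_0-m_2.\tag{15}$$

From $L^2-s^2\le g_L(s)\le(L+1)^2$ we get $m_0\ge4L^3/3$, $p_L(0)\le(L+1)^2$ and

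$$\frac{m_0^2}{2L+1}\le q\le(2L+1)(L+1)^4.$$

Since $nx^5q$ is constant, it follows that $h\to0$, $n(x+h)\to\infty$ and $r_n=o(x)$.

*Upper bound.* We use $a,w,m,G,Q$ from the proof of Theorem 1.1. Here

$$Q=xq/m_0^2,\qquad\sigma^2=x^2m_2/m_0,\qquad\sup a\le Cx/(x+h).$$

Put $s_n^2=\lambda_0Q/(nS_0)$. The definition of $L$ gives $zs_n=B_0x^3q/m_0$. By (15),

$$r_n=B_0x\sigma^2+zs_n.$$

Let $\zeta=a(X)-\{H+(1+\varepsilon)r_n\}w(X)$. The event $\widehat H_\mu>H+(1+\varepsilon)r_n$ implies $\bar\zeta>0$.

The following estimates are uniform over $\mathcal F_n$. The hazard bound gives $H\le\lambda_0x$ and $m/S(u)\to1$. It also gives $f\le\{1+o(1)\}\lambda_0S(u)$ on the support of $a$. Condition (4) gives $|EG(-Z)|\le S(u)B_0x\sigma^2$. Hence, for large $n$,

$$E\zeta=EG(-Z)-(1+\varepsilon)r_nm\le-(1+\varepsilon/2)S(u)zs_n.$$

Using $x^2\le(x+2h)Q$, we also obtain

$$E\zeta^2\le\{1+o(1)\}\lambda_0S(u)Q\le\{1+o(1)\}nS^2(u)s_n^2,\qquad\frac{\sup|\zeta|}{ns_n}\le\frac C{\sqrt{n(x+h)}}\to0.$$

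Take any sequence of distributions from the classes $\mathcal F_n$. By Lindeberg's theorem, every subsequence has a further subsequence along which $(\bar\zeta-E\zeta)/\{S(u)s_n\}$ converges to a centered normal law, possibly degenerate, with variance at most $1$. Thus

$$\limsup_n\ \sup_{\mathcal F_n}P_F(\bar\zeta>0)\le\Phi(-(1+\varepsilon/2)z).$$

For the lower tail, use $a(X)-\{H-(1+\varepsilon)r_n\}w(X)$ in the same way. The additional event $\{\bar w<1/n\}$ has probability tending to $0$ uniformly.

*Lower bound.* Put $\omega=1-\varepsilon/2$ and $\chi(y)=\omega B_0x^2\varphi((y-u)/x)$. This function vanishes outside $[u-h,u+h+x]$, and

$$\sup\chi\le B_0(x+h)^2\to0,\qquad n\int\chi^2=\omega^2z^2\lambda_0/S_0.$$

Let $y_0=u-\lambda_0^{-1}\log(1/S_0)$, so that $y_0\le u-t_0$. Let $F_\pm$ have hazard rate $0$ before $y_0$ and

$$\lambda_\pm(y)=\lambda_n\pm\chi(y),\qquad\lambda_n=\lambda_0-\sup\chi,$$

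after $y_0$. Then $0<\lambda_\pm\le\lambda_0$ for large $n$, and $S_0\le S_\pm(u)\to S_0$. For $|t|\le t_0$,

$$H^\pm_{u+t}(x)=1-\exp\{-\lambda_nx\mp\omega B_0x^3p_L(t/x)\}.$$

By (15), the left side of (4) with $b_F=0$ is at most

$$e^{\lambda_0|t|}\,\omega B_0x\min\{t^2,(x+h)^2\}.$$

Since $\omega<1$ and $x+h\to0$, both $F_\pm$ belong to $\mathcal F_n$ for large $n$. Also, for large $n$,

$$H_u^+(x)-H_u^-(x)=2e^{-\lambda_nx}\sinh(\omega r_n)>2(1-\varepsilon)r_n.\tag{16}$$

The log likelihood ratio of one observation is

$$l(y)=\log\frac{\lambda_+(y)}{\lambda_-(y)}-2\int_{-\infty}^y\chi.$$

We have $\sup|l|\to0$ and $(\int\chi)^2\le(2h+x)\int\chi^2$. Therefore

$$nE_\pm l^2=\{4+o(1)\}\frac{S_0}{\lambda_0}\,n\int\chi^2\to4\omega^2z^2.$$

Expanding $E_\pm e^{\mp l}=1$ gives $nE_\pm l\to\pm2\omega^2z^2$. So under $F_\pm$, the sum $\sum_il(X_i)$ converges in law to $N(\pm2\omega^2z^2,4\omega^2z^2)$. By the Neyman–Pearson lemma, the two error probabilities of any test between $F_+$ and $F_-$ sum to at least $2\Phi(-\omega z)-o(1)$.

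Apply this to the test that compares $U$ with the midpoint of $H_u^+(x)$ and $H_u^-(x)$. By (16),

$$\liminf_n\ \inf_Ue(U,(1-\varepsilon)r_n)\ge\Phi(-\omega z)>\Phi(-z).\qquad∎$$
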